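# A matching lower bound for the ε-approximate perspective formulation of a disjunction of Schatten norm balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Furman, Sawaya and Grossmann made the convex hull of a nonlinear disjunction usable in general-purpose solvers by perturbing the perspective function with a parameter ε. Decreasing ε tightens the relaxation but increases its second derivatives. We show that, for an explicit family of disjunctions, no convex formulation in a broad class improves this trade-off by more than an absolute constant.

The disjunction switches on at most one of $N$ units. Each unit is constrained to a Schatten $p$-norm ball of $n\times n$ matrices, where $n$ is large and $p=2\lceil\ln n\rceil$. For $\varepsilon\le 1/(2N)$, the ε-formulation has gap at most $N\varepsilon$ and Lagrangian curvature $O(\ln n/\varepsilon)$. We prove that a convex relaxation whose Lagrangians have curvature at most $K$, on a specified neighborhood of width ε per unit, has gap $\Omega(N\min\{\varepsilon,\ln n/K\})$. The relaxation may use any number of auxiliary variables and up to $\exp(n^{1/5})$ constraints, each an arbitrary convex inequality or a conic constraint of dimension at most $n^{1/5}$. When each unit is described by one convex quartic and $n$ is large, polynomially many inequalities and three-dimensional cones gain at most a factor $O(\ln^3 n)$.

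**Keywords:** disjunctive convex sets; perspective function; extended formulations; lower bounds; MINLP

## 1. Introduction

A choice among finitely many compact convex sets $C_j=\{x: G_j(x)\le 0\}$ is a basic component of mixed-integer nonlinear models. Ceria and Soares [4] describe the convex hull of their union by splitting $x$ into parts $\nu_j$, assigning weights $\lambda_j$, and imposing the closure of the perspective constraint $\lambda_jG_j(\nu_j/\lambda_j)\le 0$. This constraint is generally not differentiable at $\lambda_j=0$. Furman, Sawaya and Grossmann [7] replace each of its components by

$$u\,g(\nu/u)-\varepsilon g(0)(1-\lambda)\le 0,\qquad u=(1-\varepsilon)\lambda+\varepsilon. \tag{1}$$

Under a mild condition, the resulting formulation is convex, is exact at binary $\lambda$, and tends to the convex hull as $\varepsilon\to0$.

The limit cannot be taken in computation. All 52 test instances in [7] were solved for $10^{-4}\le\varepsilon\le 0.1$, but only 23 were solved for $\varepsilon=10^{-10}$. The authors point to the Hessian of (1) as the likely cause. We ask whether a different formula, perhaps helped by additional variables, cutting planes and conic constraints, can be tighter than (1) without larger second derivatives.

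For convex quadratic disjuncts it can, because the hull is second-order cone representable. To see that this fails in general, consider the space $\mathbb S^n$ of real symmetric matrices, $n\ge3$, with $\langle Y,X\rangle=\operatorname{tr}YX$ and the Schatten norm $\|X\|=(\operatorname{tr}X^p)^{1/p}$ for an even integer $p$. Let

$$g(X)=\|X\|^q-1,\qquad q\in\{2,4\},\quad q\le p.$$

In the variables $\lambda\in\mathbb R^N$ and $X=(X_1,\dots,X_N)$, define

$$F=\{(0,0)\}\ \cup\ \bigcup_{j=1}^N\big\{(\lambda,X):\ \lambda=e_j,\ g(X_j)\le0,\ X_i=0\text{ for }i\ne j\big\}. \tag{2}$$

Thus at most one unit operates, and $\lambda_j$ records its fixed cost. With $\Delta=\{\lambda\ge0:\sum_j\lambda_j\le1\}$, the convex hull of $F$ is given by $\lambda\in\Delta$ and $\|X_j\|\le\lambda_j$ for all $j$. Formula (1) treats affine constraints exactly, so the formulation of [7] reduces to

$$\lambda\in\Delta,\qquad \frac{\|X_j\|^q}{u_j^{\,q-1}}-\lambda_j\le0,\qquad u_j=(1-\varepsilon)\lambda_j+\varepsilon,\quad j=1,\dots,N. \tag{3}$$

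Our main result, Theorem 1, concerns $q=2$, $p=2\lceil\ln n\rceil$, large $n$ and $\varepsilon\le1/(2N)$. It compares (3) with all convex relaxations having at most $\exp(n^{1/5})$ constraints, each of dimension at most $n^{1/5}$. Any such relaxation that obeys the same curvature bound as (3), on a neighborhood of the same width, has gap at least a constant times $N\varepsilon$. The gap of (3) is at most $N\varepsilon$. The constant is independent of ε, $N$ and $n$, so even the accumulation of one error per term of the disjunction is unavoidable.

Section 2 discusses earlier work. Section 3 defines gap and curvature and proves the two bounds. Section 4 treats quartic disjuncts and polynomial formulations, and Section 5 concludes.

## 2. Literature Review

One line of work modifies the perspective function. Lee and Grossmann [13] and Sawaya and Grossmann [18] proposed the precursors of (1), and [7] established exactness at binary points and convergence. These papers analyze particular formulas and do not bound what other formulas could achieve.

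A second line avoids differentiating the perspective. Frangioni and Gentile [6] use linear cuts. Günlük and Linderoth [8], Bernal Neira and Grossmann [2], and Gusev and Bernal Neira [9] use exact conic descriptions. Ben-Tal and Nemirovski [1] approximate the second-order cone by linear extended formulations whose size is logarithmic in the inverse error. A convincing lower bound should therefore allow auxiliary variables, many cuts and conic constraints.

Two kinds of lower bound are close to ours. Samakhoana and Grimmer determine the optimal Euclidean smoothings of sublinear functions and convex cones [16], and show that a logarithmic loss is necessary when smoothing the maximum function in the $\ell_\infty$ norm [17]. These results concern a single function or set in the original space. Braun et al. [3] and Fawzi [5] bound the size of linear extended formulations that approximate certain spectrahedra, and Song and Parrilo [19] allow small semidefinite blocks. These results do not allow arbitrary smooth constraints, a single one of which can approximate any convex body. Table 1 summarizes the comparison.

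**Table 1: Formulations covered by the lower bounds**

| | Auxiliary variables | Many constraints | Small nonlinear cones | Arbitrary smooth convex functions |
|---|:-:|:-:|:-:|:-:|
| Smoothing bounds [16, 17] | | | | X |
| Linear lifts [1, 3, 5] | X | X | | |
| Small semidefinite blocks [19] | X | X | X | |
| Theorem 1 | X | X | X | X |

Our proof adapts several known ideas. The averaging of multipliers in Lemma 2 is in the spirit of the sampling theorem of Klartag and Regev [12], and hypercontractivity is used for a related purpose in [5, 19]. The random walk in Proposition 2 is the classical argument relating smoothness to type; see Pisier [15]. Our curvature measure is a variant of the affine-invariant constant used for the Frank–Wolfe method [10]. The new step is to show that, on suitable objectives, all the constraints of a large formulation act as a single constraint, to which the random walk can be applied.

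## 3. A Lower Bound for Convex Relaxations of the Disjunctive Set

Let $z=(\lambda,X,w)$, where $w$ consists of any finite number of auxiliary variables. A *relaxation of size $(m,d)$* is a system

$$S=\{z\in U:\ -h_i(z)\in Q_i,\ i=1,\dots,m\} \tag{4}$$

such that every point of $F$ is the projection of a point of $S$. Here $U$ is a convex domain, $Q_i\subseteq\mathbb R^{d_i}$ is a closed convex cone with $d_i\le d$, and $h_i$ is convex with respect to $Q_i$:

$$\theta h_i(z)+(1-\theta)h_i(z')-h_i(\theta z+(1-\theta)z')\in Q_i\qquad(z,z'\in U,\ 0\le\theta\le1).$$

The set $S$ is then convex. We write $h=(h_1,\dots,h_m)$ and $Q=\prod_iQ_i$, and denote the dual cone by $Q^*$.

An ordinary convex inequality has $Q_i=\mathbb R_+$ and may involve all the variables. A conic constraint has $h_i$ affine. Linear equations can be absorbed in $U$, and second-order cones of any dimension can be split into three-dimensional ones (see the Appendix). We do not require exactness at binary $\lambda$.

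We measure tightness with the *test objectives*

$$\ell_Y(z)=\sum_{j=1}^N\big(\lambda_j-\langle Y_j,X_j\rangle\big),$$

where each $Y_j$ lies in the unit ball of the norm dual to $\|\cdot\|$. Each represents fixed cost minus revenue. On $F$ it takes values in $[0,2]$ and has minimum $0$.

For $0<\rho\le1/N$, we measure curvature on the convex set

$$\Omega_\rho=\big\{z\in S+N\rho\,(S-S):\ \lambda\in\Delta,\ \ \|X_j\|\le\lambda_j+\rho\text{ for all }j\big\}.$$

Its points are near $S$, respect the bounds on $\lambda$, and violate each exact perspective constraint by at most $\rho$.

**Definition.** Fix $\delta,K\ge0$, and suppose that $\Omega_\rho\subseteq U$. For $\mu\in Q^*$ put $H_\mu=\langle\mu,h\rangle$. A pair $(Y,\mu)$ consisting of a test objective and a multiplier is *admissible* if

$$\ell_Y(z)+H_\mu(z)\ge-\delta\qquad\text{for all }z\in U, \tag{5}$$

$$H_\mu(z+tv)+H_\mu(z-tv)-2H_\mu(z)\le Kt^2\qquad\text{whenever }v\in S-S,\ z\pm tv\in\Omega_\rho. \tag{6}$$

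The relaxation has *type $(\delta,K,\rho)$* if $\Omega_\rho\subseteq U$ and every test objective belongs to an admissible pair.

When optimal Lagrange multipliers exist, as under Slater's condition, they satisfy (5) with δ equal to the worst root gap over the test objectives. Condition (6) then bounds the Hessian of the Lagrangian along chords of $S$. Affine and conic constraints contribute nothing to it. The type is unchanged by rescaling constraints or by invertible affine changes of the auxiliary variables. Conditions (5) and (6) are affine in $(Y,\mu)$, so **convex combinations of admissible pairs are admissible**.

We begin with the performance of the ε-formulation.

**Proposition 1.** For $0<\varepsilon\le1/(2N)$, formulation (3) has size $(N,1)$ and type $(N\varepsilon,\ 2^{11}p/\varepsilon,\ \varepsilon)$. Moreover, every multiplier satisfying (5) also satisfies (6).

*Proof:* Take $U=\Delta\times(\mathbb S^n)^N$, and let $h_j$ be the $j$th constraint function in (3). Young's inequality gives

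$$\|X_j\|\le\frac{\|X_j\|^q}{q\,u_j^{q-1}}+\Big(1-\frac1q\Big)u_j.$$

Hence $\lambda_j-\langle Y_j,X_j\rangle+h_j/q\ge-(1-1/q)(u_j-\lambda_j)\ge-\varepsilon$, and (5) holds with $\mu_j=1/q$. Conversely, evaluating (5) at $(\lambda,X)=(e_j,0)$ shows that every multiplier satisfying it has $\mu_j\le1+N\varepsilon\le2$.

By Hölder's inequality for Schatten norms, the second derivative of $\operatorname{tr}X^p$ in direction $W$ is at most $p(p-1)\|X\|^{p-2}\|W\|^2$. Since $s\mapsto s^{q/p}$ is increasing and concave,

$$D^2g(X)[W,W]\le q(p-1)\|X\|^{q-2}\|W\|^2\qquad(X\ne0).$$

On $\Omega_\varepsilon$ we have $u_j\ge\varepsilon$ and $\|X_j\|\le2u_j$. Fix a direction $v=(\lambda',W)$ and put $V_j=W_j-(1-\varepsilon)\lambda_j'X_j/u_j$. Where $X_j\neq0$, the second derivative of $h_j$ along $v$ is

$$u_j^{-1}D^2g(X_j/u_j)[V_j,V_j]\le\frac{16p}{\varepsilon}\big(\|W_j\|+2|\lambda_j'|\big)^2.$$

The function $h_j$ is continuously differentiable, and along a line $X_j$ vanishes either identically or at most once. The bound therefore passes to second differences.

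On $S$ we have $\sum_j\|X_j\|\le\sum_ju_j\le2$. Thus $\sum_j(\|W_j\|+2|\lambda_j'|)\le8$ for $v\in S-S$, and (6) holds with $K=2\cdot16\cdot64\,p/\varepsilon$. ■

The lower bound uses two standard inequalities. We write $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm tr}$ for the Frobenius and trace norms.

**(A) Gaussian hypercontractivity** [11, Chapter 5]. If ξ is a standard Gaussian vector, $B$ is a square matrix of trace zero, and $\alpha\ge2$, then

$$\big(\mathbb E|\xi^TB\xi|^\alpha\big)^{1/\alpha}\le\sqrt2\,(\alpha-1)\|B\|_{\rm F}.$$

**(B) Concentration of measure** [14, Theorem 5.17]. There is an absolute constant $c_0>0$ with the following property. Let $k\ge3$, and give $SO(k)^N$ the Haar probability measure and the product Riemannian metric induced by $\|\cdot\|_{\rm F}$. If φ is Λ-Lipschitz, then

$$\mathbb P(|\varphi-\mathbb E\varphi|>\tau)\le2\exp(-c_0k\tau^2/\Lambda^2)\qquad(\tau>0).$$

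We first show that the Gaussian average of a positive function changes slowly when the covariance is rotated. No continuity of the function is needed.

**Lemma 1.** Let Γ be a positive definite $k\times k$ matrix with condition number at most κ. Let $f:(\mathbb R^k)^N\to(0,\infty)$ be measurable, with $\sup f\le R\inf f$. For $O\in SO(k)^N$ define

$$\hat f(O)=\mathbb E f(O_1\Gamma^{1/2}\xi_1,\dots,O_N\Gamma^{1/2}\xi_N),$$

where the $\xi_j$ are independent standard Gaussian vectors. Then $\ln\hat f$ is Lipschitz with constant $4\sqrt\kappa\,\ln(eR)$.

*Proof:* Regard $O$ and Γ as block diagonal matrices on $\mathbb R^{kN}$. Let $A$ be block diagonal and skew-symmetric, with $\|A\|_{\rm F}=1$. The density of $Oe^{tA}\Gamma^{1/2}\xi$ at $y$ is a constant independent of $t$ times

$$\exp\big(-\tfrac12y^TOe^{tA}\Gamma^{-1}e^{-tA}O^Ty\big).$$

Since $f$ is bounded, we may differentiate under the integral. This gives

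$$\frac{d}{dt}\ln\hat f(Oe^{tA})\Big|_{t=0}=-\mathbb E\big[\omega\,\xi^TB\xi\big],\qquad B=\Gamma^{1/2}A\Gamma^{-1/2},\quad\omega=\frac{f(O\Gamma^{1/2}\xi)}{\hat f(O)}.$$

Here $\operatorname{tr}B=0$, $\|B\|_{\rm F}\le\sqrt\kappa$, $0\le\omega\le R$ and $\mathbb E\omega=1$.

Take $\alpha=2+\ln R$, with conjugate exponent $\alpha'$. Then $(\mathbb E\omega^{\alpha'})^{1/\alpha'}\le R^{1/\alpha}\le e$. By Hölder's inequality and (A), the derivative has absolute value at most $e\sqrt{2\kappa}\,\ln(eR)\le4\sqrt\kappa\,\ln(eR)$. ■

Next we construct a family of objectives whose multipliers are nearly equal. From now on $L=\ln(mn)$, and $k\times k$ matrices with $k\le n$ are embedded in $\mathbb S^n$ by padding with zeros.

**Lemma 2.** There is an absolute constant $C_1$ with the following property. Consider a relaxation of size $(m,d)$ and type $(\delta,K,\rho)$. Let Γ be positive definite of order $k\le n$, with trace $k$ and condition number at most κ. Suppose that

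$$\gamma:=C_1\sqrt{\kappa dL^3/k}\le1.$$

Then there are a test objective $Y^*$, an admissible pair $(\bar Y,\bar\mu)$, and, for each $O\in SO(k)^N$, an admissible pair $(\hat Y(O),\hat\mu(O))$ and a number $\eta(O)\ge0$, such that:

1. $\hat Y_j(O)=\tfrac12\big(Y_j^*+P_j(O)\big)$, where $\|P_j(O)-O_j\Gamma O_j^T/k\|_{\rm tr}\le\tfrac14$.
2. $|\langle\hat\mu(O)-\bar\mu,a\rangle|\le\eta(O)\langle\bar\mu,a\rangle$ for all $a\in Q$.
3. $\mathbb E\,\eta(O)\le\gamma$ under Haar measure.

*Proof:* We take $C_1\ge12$, so that $k\ge3$, $d\le k$ and $\sqrt{2\kappa/k}\le1/8$.

Choose a finite set $\mathcal N$ of rank-one orthogonal projectors and a measurable map $\pi:\mathbb R^k\to\mathcal N$ with

$$\big\|\pi(y)-yy^T/|y|^2\big\|_{\rm tr}\le\tfrac18\qquad(y\ne0).$$

Every $Y\in\mathcal N^N$ is a test objective. Fix a multiplier $\mu^0(Y)$ that makes it admissible.

We first bound the ratios between multipliers. For each $i$, choose among the finitely many vectors $\mu_i^0(Y)$ a basis of their span that has maximum volume. By Cramer's rule, every $\mu_i^0(Y)$ is a combination of this basis with coefficients in $[-1,1]$. List the objectives that give these bases, padding to exactly $d$ entries for each $i$. Let $(Y^*,\mu^*)$ be the average of the resulting $md$ admissible pairs. All pairings with $a\in Q_i$ are nonnegative, so

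$$0\le\langle\mu_i^0(Y),a\rangle\le md\,\langle\mu_i^*,a\rangle\qquad(Y\in\mathcal N^N,\ a\in Q_i). \tag{7}$$

For $y=(y_1,\dots,y_N)$, let $\pi(y)=(\pi(y_j))_j$ and form the admissible pair

$$Y(y)=\tfrac12\big(Y^*+\pi(y)\big),\qquad\mu(y)=\tfrac12\big(\mu^*+\mu^0(\pi(y))\big).$$

Let $(\hat Y(O),\hat\mu(O))$ be its expectation for $y_j=O_j\Gamma^{1/2}\xi_j$. Let $(\bar Y,\bar\mu)$ be the further expectation over $O$. Both are finite convex combinations of admissible pairs, and hence admissible.

Put $P_j(O)=\mathbb E\pi(y_j)$. The variable $|y_j|^2$ has mean $k$ and variance $2\operatorname{tr}\Gamma^2\le2\kappa k$. Therefore

$$\|P_j(O)-O_j\Gamma O_j^T/k\|_{\rm tr}\le\tfrac18+\mathbb E\big|1-|y_j|^2/k\big|\le\tfrac18+\sqrt{2\kappa/k}\le\tfrac14,$$

which is assertion 1.

Put $R=md+1$. By (7), each function $y\mapsto\langle\mu_i(y),a\rangle$ with $a\in Q_i$ is either identically zero or positive with maximum at most $R$ times its minimum. Let $\mathcal F_i$ consist of those functions for which $\langle\bar\mu_i,a\rangle=1$. Each $f\in\mathcal F_i$ has $\mathbb E\hat f=1$, and so takes values in $[1/R,R]$. Define

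$$\eta(O)=\sup\big\{|\hat f(O)-1|:\ f\in\textstyle\bigcup_i\mathcal F_i\big\},$$

with value zero if the union is empty. Then assertion 2 holds, and $\eta\le R$.

The set $\mathcal F_i$ lies in a ball of radius $R$ in a space of dimension at most $d$, under the supremum norm. It therefore contains a $(1/k)$-net with at most $(1+2Rk)^d$ elements. Put $M=m(1+2Rk)^d$, which bounds the total size of these nets. Since $d\le k\le n$ and $L\ge1$,

$$\ln(eR)\le3L,\qquad\ln(2MRk)\le8dL.$$

Set $\tau=12\sqrt{8\kappa dL^3/(c_0k)}$, and choose the absolute constant $C_1$ large enough that $4\tau+6/k\le\gamma$. By Lemma 1, (B) and a union bound, outside an event of probability at most $1/(Rk)$ every $f$ in the nets satisfies

$$|\ln\hat f(O)-b_f|\le\tau,\qquad b_f=\mathbb E\ln\hat f.$$

Jensen's inequality gives $b_f\le0$. Also $1=\mathbb E\hat f\le e^{b_f+\tau}+1/k$, so $b_f\ge-\tau-2/k$. Outside the exceptional event we thus have $|\ln\hat f|\le2\tau+2/k\le1$, and hence $|\hat f-1|\le4\tau+4/k$.

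Passing from the nets to all of $\bigcup_i\mathcal F_i$ adds at most $1/k$. The exceptional event adds at most $1/k$ to the expectation. Therefore $\mathbb E\eta\le4\tau+6/k\le\gamma$. ■

Lemma 2 lets us replace the whole formulation by the single function $H_{\bar\mu}$. We now evaluate this function along a random walk that starts where all units are off.

**Proposition 2.** Consider a relaxation of size $(m,d)$ and type $(\delta,K,\rho)$. Let $T\ge1$ be an integer, let $k\le n$ be a positive multiple of $2^T$, and put $\beta=k^{-1/p}$. If

$$C_1\sqrt{3^TdL^3/k}\le\beta/48, \tag{8}$$

then, with $1/0=\infty$,

$$\delta\ge\frac N{144}\min\Big\{\beta\rho,\ \frac{\beta^2T}K\Big\}.$$

*Proof:* Choose diagonal $k\times k$ sign matrices $E_1,\dots,E_T$ such that every pattern in $\{\pm1\}^T$ occurs equally often along their diagonals. For $\zeta\in\{\pm1\}^T$ put

$$\Gamma_\zeta=\prod_{s=1}^T\big(I+\tfrac12\zeta_sE_s\big).$$

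This matrix has trace $k$ and condition number $3^T$, and $\langle\Gamma_\zeta,E_s\rangle=\zeta_sk/2$. All the $\Gamma_\zeta$ have the same spectrum. Hence $\Gamma_\zeta=\Pi_\zeta\Gamma\Pi_\zeta^T$ for a fixed Γ and suitable $\Pi_\zeta\in SO(k)$.

Apply Lemma 2 to Γ. By (8), $\gamma\le\beta/48$. Let $\sigma=(\sigma_{js})$ be uniform on $\{\pm1\}^{N\times T}$, with rows $\sigma_j$, and write $O^\sigma=(O_j\Pi_{\sigma_j})_j$. For each σ the map $O\mapsto O^\sigma$ preserves Haar measure. We can therefore fix $O$ so that

$$\mathbb E_\sigma\,\eta(O^\sigma)\le\gamma. \tag{9}$$

Let $z^0\in S$ project to the origin. The matrices $\pm\beta O_jE_sO_j^T$ have norm one. Let $z_{js}^\pm\in S$ project to the points of $F$ at which unit $j$ is on and $X_j=\pm\beta O_jE_sO_j^T$. For $0<r\le N\rho/2$ define

$$Z_\sigma=z^0+\frac r{NT}\sum_{j,s}\sigma_{js}\big(z_{js}^+-z_{js}^-\big). \tag{10}$$

This point, and every point obtained by omitting terms of the sum, lies in $S+r(S-S)$ and has $\lambda=0$ and $\|X_j\|\le2r/N\le\rho$. All these points therefore belong to $\Omega_\rho$.

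Write $H=H_{\bar\mu}$. We have $H(z^0)\le0$. Adding the $NT$ terms of (10) one at a time and applying (6) at each step gives

$$\mathbb E_\sigma H(Z_\sigma)\le\frac{Kr^2}{2NT}. \tag{11}$$

To bound the same expectation from below, consider the revenue

$$G_\sigma=\sum_j\big\langle\hat Y_j(O^\sigma),X_j(Z_\sigma)\big\rangle,\qquad|G_\sigma|\le2r.$$

Assertion 1 of Lemma 2 gives $\sigma_{js}\langle P_j(O^\sigma),O_jE_sO_j^T\rangle\ge\frac12-\frac14$. The contribution of $Y^*$ has mean zero over σ. Hence

$$\mathbb E_\sigma G_\sigma\ge\beta r/4. \tag{12}$$

Now fix σ, and abbreviate $Z=Z_\sigma$, $\hat\mu=\hat\mu(O^\sigma)$ and $\eta=\eta(O^\sigma)$. We can write $Z=z^0+r(z'-z'')$, where $z'$ and $z''$ are averages of points $z_{js}^\pm$. Thus

$$\tilde z:=\frac{Z+rz''}{1+r}=\frac{z^0+rz'}{1+r}\in S.$$

Put $b=-(1+r)h(\tilde z)\in Q$. Convexity gives $h(Z)+rh(z'')+b\in Q$. Since $-h(z'')\in Q$, it follows that $a:=h(Z)+b\in Q$.

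Applying (5) to $(\bar Y,\bar\mu)$ at $\tilde z$, and using $r\le1$, we get

$$0\le\langle\bar\mu,b\rangle\le(1+r)\delta+r\,\ell_{\bar Y}(z')\le2(\delta+r).$$

Next apply (5) to $(\hat Y(O^\sigma),\hat\mu)$ at $Z$, where $\lambda=0$, and use assertion 2 of Lemma 2:

$$\begin{aligned}G_\sigma-\delta&\le\langle\hat\mu,a\rangle-\langle\hat\mu,b\rangle\\&\le(1+\eta)\langle\bar\mu,a\rangle-(1-\eta)\langle\bar\mu,b\rangle\\&=(1+\eta)H(Z)+2\eta\langle\bar\mu,b\rangle.\end{aligned}$$

We divide by $1+\eta$. Since $x/(1+\eta)\ge x-\eta|x|$ for real $x$, and $|G_\sigma-\delta|\le2(\delta+r)$, we obtain

$$H(Z_\sigma)\ge G_\sigma-\delta-6\,\eta(O^\sigma)(\delta+r).$$

Averaging over σ and using (9), (11), (12) and $\gamma\le\beta/48\le1/48$ yields

$$\frac{\beta r}8\le\frac98\,\delta+\frac{Kr^2}{2NT}.$$

Take $r=\min\{N\rho/2,\ \beta NT/(8K)\}$. The last term is then at most $\beta r/16$, so $\delta\ge\beta r/18$, which implies the claim. ■

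Taking $T$ proportional to $\ln n$ gives the main result.

**Theorem 1.** There are absolute constants $c\in(0,1)$ and $n_0$ with the following property. Let $n\ge n_0$, $p=2\lceil\ln n\rceil$, $N\ge1$ and $0<\rho\le1/N$. Every relaxation of (2) of type $(\delta,K,\rho)$ and size $(m,d)$, with $m\le\exp(n^{1/5})$ and $d\le n^{1/5}$, satisfies

$$\delta\ge cN\min\Big\{\rho,\ \frac{\ln n}K\Big\}. \tag{13}$$

In particular, let $0<\varepsilon\le1/(2N)$. Formulation (3) has type $(N\varepsilon,2^{11}p/\varepsilon,\varepsilon)$, while every relaxation within these size limits of type $(\delta,2^{11}p/\varepsilon,\varepsilon)$ has $\delta\ge2^{-13}cN\varepsilon$.

*Proof:* Take $T=\lfloor\frac1{10}\log_2n\rfloor$ and $k=2^T\lfloor n/2^T\rfloor\ge n/2$. Then $\beta\ge n^{-1/p}\ge e^{-1/2}$ and $3^T\le n^{0.16}$. For large $n$ we have $L\le2n^{1/5}$, so

$$3^TdL^3/k\le16\,n^{-0.04}.$$

Thus (8) holds for large $n$, and then also $T\ge\frac1{10}\ln n$. Proposition 2 gives (13). The final statement follows from Proposition 1 and $p\le4\ln n$. ■

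Some restriction on each of $m$, $d$ and ρ is necessary:

- With no limit on $m$, perspective cuts give $K=0$ and arbitrarily small δ.
- With no limit on $d$, one may impose membership in the cone $\{\|X_j\|\le\lambda_j\}$ directly, which gives $\delta=K=0$.
- If curvature were measured on $S$ alone, the nonsmooth constraints $\max\{\|X_j\|-\lambda_j,0\}\le0$ would give $\delta=K=0$.

For a single unit, Theorem 1 remains informative on a narrower neighborhood. If $K\ge1$ and $\rho=1/K$, it gives $K\delta\ge c$, compared with $K\delta=O(\ln n)$ for (3).

## 4. Illustrative Consequences

The exponent $p$ in Theorem 1 grows slowly with $n$. For $p=2$, the second-order cone formulation has $\delta=K=0$. The next proposition shows that most of the obstruction is already present for the convex quartic constraint $\operatorname{tr}X^4\le1$.

**Proposition 3.** Let $p=q=4$. There are absolute constants $C_2,c_2>0$ such that, if $n\ge C_2d^2L^6$, every relaxation of size $(m,d)$ and type $(\delta,K,\rho)$ satisfies

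$$\delta\ge c_2N\min\Big\{\frac{\rho}{\sqrt{dL^3}},\ \frac1{KdL^3}\Big\}.$$

*Proof:* Take $T=1$. Condition (8) becomes $k\ge9(48C_1)^4d^2L^6$. The least even $k$ satisfying it is at most $C_2d^2L^6\le n$ for a suitable $C_2$. Then $\beta\ge C_2^{-1/4}(dL^3)^{-1/2}$, and Proposition 2 applies. ■

Suppose that $d\le3$, that $m$ is bounded by a fixed polynomial in $n$, and that $n$ is large. This covers arbitrary convex inequalities together with second-order, exponential and three-dimensional power cones. With the values of $K$ and ρ in Proposition 1, the gap is $\Omega(N\varepsilon/\ln^3n)$. Such formulations therefore improve the bound $N\varepsilon$ by at most a factor $O(\ln^3n)$.

A linear relaxation has $K=0$ and admits $\rho=1/N$. By linear programming duality, one of polynomial size has root gap $\Omega(\ln^{-3/2}n)$. The construction of [1] therefore has no analogue for this quartic.

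Finally, one might try to avoid the division in (1) by using convex polynomials. For bounded degree this can be ruled out with no assumption on curvature.

**Proposition 4.** Let $N=1$, fix an integer $D$, and let $p$, $m$, $d$ and $c$ be as in Theorem 1, with $n$ sufficiently large in terms of $D$. Consider a relaxation in which $U$ is an affine space, $h$ is polynomial of degree at most $D$, and $0\le\lambda\le1$ on $S$. If every test objective has a multiplier satisfying (5), then $\delta\ge c$. In particular, under Slater's condition the worst root gap is at least $c$.

*Proof:* We may assume $\delta\le1$. On $S$ we have $H_\mu\le0$ for every $\mu\in Q^*$, so all test objectives are at least $-1$ there. Hence $\ell_Y=2\lambda-\ell_{-Y}\le3$ on $S$. If $(Y,\mu)$ satisfies (5), it follows that $-4\le H_\mu\le0$ on $S$.

Write a point of $\Omega_1$ as $z_0+z_1-z_2$ and a direction in $S-S$ as $z_3-z_4$, with all $z_l\in S$. The polynomial

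$$\theta\mapsto H_\mu\Big(z_0+\sum_{l=1}^4\theta_l(z_l-z_0)\Big)$$

has degree at most $D$ and absolute value at most $4$ on the standard full-dimensional simplex in $\mathbb R^4$. All norms on this finite-dimensional space of polynomials are equivalent. Its second derivative at $(1,-1,0,0)$ in direction $(0,0,1,-1)$ is therefore at most a constant $K_D$ that depends only on $D$.

The relaxation thus has type $(\delta,K_D,1)$. Theorem 1 gives $\delta\ge c$ once $n\ge n_0$ and $\ln n\ge K_D$. ■

## 5. Conclusion

For the explicit disjunctions of Theorem 1, the formulation of Furman, Sawaya and Grossmann attains the best possible trade-off between gap and curvature, up to an absolute constant, among convex relaxations within the stated size limits. Auxiliary variables, a superpolynomial number of cuts, other smooth convex functions and small cones do not change its order. Substantial improvements within this class must rely on special structure, as the conic formulations of quadratic disjuncts do.

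The result is asymptotic, and we have not optimized its constants. It does not determine the best ε for a particular model or predict the behavior of a particular solver, and it does not cover nonconvex formulations. We also do not know whether the factors $N$ and $\ln n$ remain necessary when curvature is bounded only on a neighborhood much narrower than ε per unit.

## Appendix. Second-order cones of arbitrary dimension

We check that the usual splitting of a second-order cone preserves the type of a relaxation. Consider the constraint $|(a_1,\dots,a_J)|\le a_0$, where the $a_l$ are affine functions and $J\ge3$. Put $\tau_1=a_1$ and $\tau_J=a_0$, introduce free variables $\tau_2,\dots,\tau_{J-1}$, and impose instead

$$|(\tau_{l-1},a_l)|\le\tau_l,\qquad l=2,\dots,J.$$

Given a multiplier $(s_0,\dots,s_J)$ for the original cone, put $\omega_1=-s_1$, $\omega_J=s_0$, and $\omega_l=|(s_1,\dots,s_l)|$ for $1<l<J$. Assign to $(\tau_l,\tau_{l-1},a_l)$ the multiplier $(\omega_l,-\omega_{l-1},s_l)$, which lies in the three-dimensional second-order cone. The pairings telescope to $\sum_{l=0}^Js_la_l$, so the Lagrangian is unchanged. The new sets $S$ and $\Omega_\rho$ project into the old ones, and hence (5) and (6) continue to hold. The cone therefore counts as $J-1$ constraints of dimension three.
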